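\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{specification}{Specification}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\be}{\mathbf e}
\newcommand{\bb}{\mathbf b}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\title{Self-Orthogonalizing Random Forest for Causal Inference}
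\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the minimax rate for estimating the solution of a conditional moment equation at a point, when the nuisance is a high-dimensional regression with locally sparse, smoothly varying coefficients. The score may be Neyman orthogonal, approximately orthogonal, or not orthogonal at all. Our upper and lower bounds agree up to constants, apart from one logarithm in a boundary case. The rate is attained by the \emph{self-orthogonalizing random forest}, which corrects its score on all dyadic cells in one pass over held-out data. We also prove asymptotic normality with an explicit variance estimate. In the Lipschitz setting of the orthogonal random forest, with $d$ features and $k$ of $p$ controls active, the oracle rate $n^{-1/(d+2)}$ is attainable up to $k\log(np)\asymp n^{1/2}$ with orthogonality and up to $k\log(np)\asymp n^{2/(d+4)}$ without it. Both thresholds are sharp. For heterogeneous treatment effects, the minimax rate can be polynomially faster than the product rate of double machine learning.
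\end{abstract}

\section{Introduction}

A conditional moment model defines a function $\theta_0$ of a feature vector $X\in[0,1]^d$ through
\begin{equation}\label{eq:moment}
\E\big[\psi(Z;\theta_0(x),h_0(X,W))\mid X=x\big]=0 .
\end{equation}
The score $\psi$ is given, while the nuisance $h_0$, which involves a long vector of controls $W\in\R^p$, must be learned. The task is to estimate $\theta_0(x_0)$ at a chosen point and to attach a confidence interval. Conditional treatment effects are the leading example.

Oprescu, Syrgkanis and Wu \cite{OSW} introduced the orthogonal random forest (ORF) for this task, building on \cite{WA,ATW,DML}. For a locally orthogonal score, their main theorem bounds the error by $s^{-1/(2\alpha d)}+\sqrt{s\log(n/s)/n}+\chi^2$. Here $s$ is the subsample size, $\chi$ is the nuisance error, and $\alpha>7$ is a constant of the tree learner. When $h_0$ has $k$-sparse coefficients that are Lipschitz in $x$, they obtain the rate $n^{-1/(2+2\alpha d)}$ up to logarithms, and asymptotic normality, for $k$ of order at most $n^{1/(4+4\alpha d)}$.

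Later work has improved the localization. Nearest-neighbor weights remove $\alpha$ \cite{KLS,Juergens}, and several regression forests reach minimax rates \cite{CKU,ZJB}. ORF has also been extended to simultaneous inference \cite{RS} and to heavy tails \cite{Qiu}. Where a nuisance is present, these results, like the kernel methods of \cite{Fan,Kennedy}, assume an orthogonal score and pay a square or a product of nuisance errors. We know of no result that identifies the true cost of a locally sparse nuisance.

We identify this cost and give an estimator that attains it, the \emph{self-orthogonalizing random forest} (SORF). Let $\theta_0$ be $\beta$-smooth and let the nuisance coefficients be $\gamma$-smooth. Put
\[
\Lambda=\log(np),\qquad \rho=k\Lambda/n,\qquad r=\rho^{\gamma/(2\gamma+d)} .
\]
Let $\tau\in[0,1]$ measure how far the score is from orthogonal (Definition~\ref{def:defect}). The minimax rate is
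\begin{equation}\label{eq:rate}
\cR(\tau)=n^{-\frac{\beta}{2\beta+d}}
+\min\Big\{r\tau,\ (\rho r^2)^{\frac{\beta}{2\beta+d}}\Big\}
+r^2\Big(1+\frac{\tau}{r}\Big)^{(1-2\gamma/d)_+}.
\end{equation}
The first term is the rate of an oracle who knows $h_0$. The other two replace the plug-in remainder $r\tau+r^2$, and can be polynomially smaller. The Lipschitz case $\beta=\gamma=1$ reads as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
Method & Score & Rate & Sparsity allowed\\
\midrule
ORF \cite{OSW} & orthogonal & $n^{-1/(2+2\alpha d)}$, up to logs & $k\lesssim n^{1/(4+4\alpha d)}$\\
SORF & orthogonal & $n^{-1/(d+2)}$ & $k\Lambda\lesssim n^{1/2}$ (sharp)\\
SORF & not orthogonal & $n^{-1/(d+2)}$ & $k\Lambda\lesssim n^{2/(d+4)}$ (sharp)\\
\bottomrule
\end{tabular}
\end{center}

Intermediate values of $\tau$ arise for heterogeneous treatment effects. There are two nuisances, and fixing an estimate of the rougher one leaves a score that is approximately orthogonal in the smoother one. We show that \eqref{eq:rate} is then the minimax rate of the treatment effect problem itself (Section~\ref{sec:hte}). Kennedy et al.\ \cite{KBRW} and Hou and Li \cite{HouLi} study the corresponding question for H\"older nuisances in fixed dimension, where the rates are different.

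The closest methodological work concerns a single, non-local parameter. Adding a weighted residual to a score is standard in debiased estimation \cite{CNS}. Choosing the weights by balancing, with little or no model for them, is developed in \cite{JM,AIW,HW}; see \cite{BCNZ,LWW} for results that need only one nuisance to be very sparse. Gu et al.\ \cite{GYCF} and Gu \cite{Gu} beat the product rate in the partially linear model, the latter by editing the weights within a neighborhood of a black-box fit, and Hu and Simchi-Levi \cite{HS} prove matching lower bounds. Our correction shares that idea. Its new feature is that it balances at every spatial resolution, each with its own tolerance, and does so in the population. This lets it handle general scores and a target that is localized at a different scale from the nuisance. The algorithm adapts defensive forecasting and online multivalid prediction \cite{VTS,GJNPR,PR}. The lower bound combines the sparse Gaussian mixture of Cai and Guo \cite{CG} with many-bump priors in the manner of \cite{RLTV,KBRW}.

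Our results have limits. They cover nuisances that are linear in $W$, with $W$ a sub-Gaussian vector, whereas \cite{OSW} use coordinatewise bounded controls and also treat logistic links. The tuning depends on the model parameters. The lower bounds assume $p\ge n^2$ and $k\ge 2^d$, and a factor $\log n$ separates the bounds when $\gamma=d/2$ and $\beta\ge d$. We report no experiments.

\section{Estimation via Approximately Orthogonal Moments}\label{sec:setup}

We observe five independent folds of $n$ i.i.d.\ copies of $Z$, which contains $(X,W)$. The score $\psi(Z;\theta,h)\in\R^{d_\theta}$ takes arguments $\theta\in\R^{d_\theta}$ and $h\in\R^\ell$. Write
\[
m(x;\theta)=\E[\psi(Z;\theta,h_0(X,W))\mid X=x],
\]
so that $m(x;\theta_0(x))=0$ for all $x$. Each nuisance coordinate has the form $h_{0,l}(X,W)=\ip{\nu_l(X)}{W}$ and is identified by a regression
\begin{equation}\label{eq:reg}
R_l=\ip{\theta_0(X)}{T_l}+\ip{\nu_l(X)}{W}+\eps_l,\qquad \E[\eps_lV_l\mid X]=0,
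\end{equation}
where $R_l$ and $T_l$ are observed. In the usual case $T_l\equiv0$, and we set $V_l=W$. Otherwise $V_l=(T_l,W)$; this case is needed in Section~\ref{sec:hte}.

Fix a constant $L\ge 1$ and a moment order $q\ge1$. The symbols $c,C,\lesssim,\asymp$ hide constants that may depend on $d,d_\theta,\ell,L,q$, the smoothness indices and the fixed constants of the algorithm, but never on $n,p,k,\tau$. Statements are for large $n$. ``With high probability'' (w.h.p.) means with probability $1-O(n^{-q})$. The norm $\|\cdot\|$ is Euclidean or Frobenius, $\be_j$ is a standard basis vector, and $|Q|$ is the volume of a set $Q$. The class $\cH(\beta)$ consists of vector-valued functions on $[0,1]^d$ whose derivatives of order less than $\beta$ have norm at most $L$, with those of order $\lceil\beta\rceil-1$ being H\"older of exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

\begin{definition}[Orthogonality Defect]\label{def:defect}
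The score has \emph{defect at most $\tau$} if, for all $x,j,l$,
\[
\big\|\E\big[\partial_{h_l}\psi_j(Z;\theta_0(X),h_0(X,W))\,W\mid X=x\big]\big\|\le L\tau .
\]
\end{definition}

The local orthogonality of \cite{OSW}, for perturbations linear in $W$, is the case $\tau=0$. The case $\tau=1$ is no restriction: it follows from our other assumptions after enlarging $L$.

The estimator uses one fold for each of five steps.
\begin{enumerate}\itemsep0pt
\item Grow a forest, which defines a kernel $K$ around $x_0$.
\item Estimate each $\nu_l$ by the Lasso of Section~\ref{sec:lasso}, and set $\hat h_l=\ip{\hat\nu_l(X)}{W}$.
\item Fit a pilot $\tilde\theta(\cdot)$ with the plug-in score $\psi(Z;\theta,\hat h)$.
\item Correct the score so that it is nearly orthogonal on every dyadic cube.
\item Fit the final estimate $\hat\theta$ with the corrected score.
\end{enumerate}

\section{Self-Orthogonalizing Random Forest}\label{sec:forest}

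Let the leaf size $H$ and a constant $\kappa\ge1$ be powers of two. Put $N=nH^d$ and $\delta=H^\beta+N^{-1/2}$. We always assume $H\le n^{-c_H}$ and $N\ge n^{c_H}$ for a fixed $c_H>0$.

\begin{specification}[Binned Forest]\label{spec}
Each of $B\ge1$ trees has the following properties.
\begin{itemize}\itemsep0pt
\item \textbf{Honesty:} it is grown on a subsample of the first fold.
\item \textbf{Binned splits:} splits are axis-aligned, at multiples of $H/\kappa$.
\item \textbf{Small leaf:} all sides of the leaf $\mathcal L_b$ containing $x_0$ are at most $H$.
\end{itemize}
\end{specification}

The splitting criterion is arbitrary and may be the heterogeneity score of \cite{OSW}. The specification only keeps the leaves well shaped, a property whose role is known from \cite{ZJB,BPS}.

\paragraph{Forest weights and local fit.}
Let $K=B^{-1}\sum_b\mathbf 1_{\mathcal L_b}/|\mathcal L_b|$ and $U=\bigcup_b\mathcal L_b$. Call a dyadic cube of side $H/\kappa$ a \emph{bin}. Then $K$ is constant on bins, and
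\begin{equation}\label{eq:K}
\textstyle\int K=1,\qquad K\le(\kappa/H)^d,\qquad K\ge H^{-d}\ \text{ on the bin containing }x_0 .
\end{equation}
Let $v(x)$ list the monomials in $(x-x_0)/H$ of degree less than $\beta$, starting with $1$. Let $\cA$ be the set of matrices whose first column lies in the parameter set $\Theta$ and whose other columns have total norm at most $1/\log n$. The \emph{local fit} of a score $\xi(Z;\theta)$ on a fold is
\begin{equation}\label{eq:fit}
\hat A\in\arg\min_{A\in\cA}\|\Psi_n(A)\|,\qquad
\Psi_n(A)=\frac1n\sum_{i=1}^nK(X_i)\,\xi\big(Z_i;Av(X_i)\big)\,v(X_i)^\top .
\end{equation}
Step 3 returns the fitted polynomial $\tilde\theta(x)=\hat Av(x)$. Step 5 returns the fitted intercept $\hat\theta=\hat A\be_1$.

\paragraph{Multiscale orthogonalization.}
For a dyadic cube $Q$ and a monomial $\varphi$, let $\varphi_Q$ be $\varphi$ rescaled from $[0,1]^d$ to $Q$, and zero outside $Q$. For a small constant $c_0>0$, define the test functions
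\[
\cT=\Big\{\pm c_0\sqrt{\tfrac{\Lambda}{n|Q|}}\;\varphi_Q(\cdot)\,\be_j:\ Q\subseteq U\text{ dyadic},\ |Q|\ge\tfrac\Lambda n,\ \deg\varphi\le\beta+\gamma,\ j\le p\Big\}.
\]
There are $O(np)$ of them. Given a scalar function $D(Z)$ and a radius $t$, start from $S_0(u)=0$ for $u\in\cT$. For $i=1,\dots,n$, with $0/0=0$, set
\begin{equation}\label{eq:online}
\begin{gathered}
\bar u_i(x)=\sum_{u\in\cT}e^{S_{i-1}(u)}u(x),\qquad a_i(x)=t\,\frac{\bar u_i(x)}{\|\bar u_i(x)\|},\\
S_i(u)=S_{i-1}(u)+\ip{u(X_i)}{W_i}\big(D(Z_i)-\ip{a_i(X_i)}{W_i}\big).
\end{gathered}
\end{equation}
The output is $a=n^{-1}\sum_ia_i$. Each round moves in the direction of the tests that have been most violated so far. The guarantee below needs neither sparsity nor smoothness.

\begin{theorem}[Multiscale Orthogonality]\label{thm:orth}
Assume item~\ref{a:design} of Assumption~\ref{ass}. Suppose $t=O(1)$ and, for every $x\in U$, that $D$ has sub-Gaussian norm $O(1)$ given $X=x$ and $\|\E[DW\mid X=x]\|\le t/L$. Let
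\[
\zeta(x)=\E\big[(D-\ip{a(X)}{W})W\mid X=x\big],
\]
with $a$ held fixed. Then $\sup_U\|\zeta\|\lesssim t$. Moreover, w.h.p., for all dyadic $Q\subseteq U$ and all $\varphi$ of degree at most $\beta+\gamma$,
\[
\big\|\E[\varphi_Q(X)\zeta(X)]\big\|_\infty\lesssim\sqrt{\Lambda|Q|/n}.
\]
\end{theorem}

\paragraph{The corrected score.}
Let $r_\theta=(\log n/n)^{\beta/(2\beta+d)}$. Put $\chi=r$ if every $T_l\equiv0$, and $\chi=r+r_\theta$ otherwise. Step 4 runs \eqref{eq:online} for each pair $(j,l)$, with
\[
D_{jl}=\partial_{h_l}\psi_j(Z;\tilde\theta(X),\hat h),\qquad t=C_t(\tau+\chi+\delta\log n),
\]
where $C_t\ge1$ is a large constant. Calling the outputs $a_{jl}$, the corrected score is
\begin{equation}\label{eq:corrected}
\xi_j(Z;\theta)=\psi_j(Z;\theta,\hat h)+\sum_{l=1}^\ell\ip{a_{jl}(X)}{W}\big(R_l-\ip{\theta}{T_l}-\hat h_l\big).
\end{equation}

\section{Convergence and Asymptotic Analysis}\label{sec:main}

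Let $\Theta^+$ be the set of points within distance one of $\Theta$.

\begin{assumption}\label{ass}
The following hold for all $x$ and $l$.
\begin{enumerate}\itemsep0pt
\item\label{a:defect} \textbf{Defect.} The score has defect at most $\tau\in[0,1]$. If some $T_l\not\equiv0$, then $\tau\le n^{-1/L}$.
\item\label{a:id} \textbf{Identifiability and curvature.} $\Theta$ is convex and compact, lies in the ball of radius $L$, and contains the ball of radius $1/L$ around $\theta_0(x)$. On $\Theta$, $\|m(x_0;\theta)\|\ge\|\theta-\theta_0(x_0)\|/L$.
\item\label{a:signal} \textbf{Smooth signal.} $\theta_0\in\cH(\beta)$. On $\Theta$, $\|m(x;\theta)-m(x_0;\theta)\|\le L(\|x-x_0\|+1/n)^{1/L}$.
\item\label{a:score} \textbf{Smooth score.} $\psi$ is twice continuously differentiable in $(\theta,h)$. There is $F(Z)\ge1$ such that, on $\Theta^+\times\R^\ell$, all derivatives of order $0,1,2$ are bounded by $L(F+\|h\|)^2$, and $\|\partial_h\psi\|\le L(F+\|h\|)$.
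\item\label{a:sparse} \textbf{Local sparsity.} $\nu_l\in\cH(\gamma)$, and $\nu_l(x)$ has at most $k$ nonzero coordinates, whose positions may depend on $x$. Also $k\ge1$ and $\rho\le n^{-1/L}$.
\item\label{a:design} \textbf{Design.} $X$ has a density with values in $[1/L,L]$. Given $X=x$, the vector $V_l$ and the scalars $\eps_l,F$ have sub-Gaussian norm at most $L$, and $\E[V_lV_l^\top\mid X=x]\succeq I/L$.
\end{enumerate}
\end{assumption}

The density of $X$ and the conditional covariance of $W$ are unknown and need not be continuous. For $y\ge1$, let $\Phi(y)=y^{(1-2\gamma/d)_+}$ if $\gamma\ne d/2$, and $\Phi(y)=1+\log y$ if $\gamma=d/2$. The nuisance remainder is
\[
\cB(H)=r\min\big\{\tau,\sqrt{\rho/H^d}\big\}+r^2\,\Phi(1+\tau/r).
\]

\begin{theorem}[$L^q$-Error Bound]\label{thm:upper}
Under Assumption~\ref{ass},
\[
\E\big[\|\hat\theta-\theta_0(x_0)\|^q\big]^{1/q}\lesssim H^\beta+N^{-1/2}+\cB(H).
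\]
For $H^\beta\asymp\cR(\tau)$ the right side is $O(\cR(\tau))$, unless $\gamma=d/2$ and $\beta\ge d$, in which case it is $O(\cR(\tau)\log n)$.
\end{theorem}

To see what is gained by using many resolutions, consider a bound of the type in \cite{Gu} at a single cell width $w$: approximation error times defect, plus squared stochastic error. This is $\tau w^\gamma+\rho/w^d$, whose minimum over $w$ has order $r^2(\tau/r)^{d/(\gamma+d)}$. The exponent $(1-2\gamma/d)_+$ in \eqref{eq:rate} is strictly smaller than $d/(\gamma+d)$. The next theorem shows that no further gain is possible.

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
Let $L$ be a sufficiently large constant, $k\ge2^d$, $p\ge n^2$, $\rho\le n^{-1/L}$ and $\tau\in[0,1]$. Take $Z=(X,W,R,Y)$, $\Theta=[-1,1]$, $R_1=R$, $T_1\equiv0$ and
\[
\psi(Z;\theta,h)=(Y+R-h)(R-h)-1-\theta .
\]
For every estimator $\check\theta$ there is a distribution satisfying Assumption~\ref{ass} under which $|\check\theta-\theta_0(x_0)|\ge c\,\cR(\tau)$ with probability at least $1/4$.
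\end{theorem}

For $\beta=\gamma=1$, comparing the exponents in \eqref{eq:rate} gives
\begin{equation}\label{eq:lip}
\cR(0)\asymp n^{-\frac1{d+2}}+\rho^{\frac2{d+2}},\qquad
\cR(1)\asymp n^{-\frac1{d+2}}+\rho^{\frac{d+4}{(d+2)^2}} .
\end{equation}
The logarithmic case does not occur here for any $d$. The thresholds in the introduction follow.

For inference, write $K_i=K(X_i)$ and $v_i=v(X_i)$ on the last fold, and let $\xi$ be the score \eqref{eq:corrected}. Put $\hat\Gamma=n^{-1}\sum_iK_iv_iv_i^\top$ and $\hat M=\sum_iK_i\partial_\theta\xi(Z_i;\hat\theta)/\sum_iK_i$. For a unit vector $b$, let
\[
\hat\sigma^2=\frac1{n^2}\sum_{i=1}^n\Big(K_i\,(v_i^\top\hat\Gamma^{-1}\be_1)\;b^\top\hat M^{-1}\xi(Z_i;\hat Av_i)\Big)^2 .
\]

\begin{theorem}[Asymptotic Normality]\label{thm:normal}
Let Assumption~\ref{ass} hold and let $H^\beta+\cB(H)=o(N^{-1/2})$. Write $\psi_0=\psi(Z;\theta_0(X),h_0)$ and $\eps=(\eps_l)_l$. Suppose that $\Var(\psi_0+\omega\eps\mid X=x)\succeq I/L$ for all $x$ and all matrices $\omega$ with entries $\ip{a_{jl}}{W}$, $\|a_{jl}\|\le t$. Then
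\[
\hat\sigma^{-1}\ip{b}{\hat\theta-\theta_0(x_0)}\to_d\mathcal N(0,1),
\]
and $\hat\sigma\asymp N^{-1/2}$ with probability tending to one.
\end{theorem}

If $\tau\to0$, then $t\to0$, and the variance condition follows from $\Var(\psi_0\mid X)\succeq2I/L$. In the Lipschitz case the bias condition holds for $H=o(n^{-1/(d+2)})$ whenever $k\Lambda$ is of smaller order than the threshold in the introduction.

\section{Nuisance Estimation: Cellwise Lasso}\label{sec:lasso}

The Forest Lasso of \cite{OSW} works at the resolution of the target. We give the nuisance its own resolution. Let $w_*$ be the largest power of two not exceeding $\rho^{1/(2\gamma+d)}$, and let $w_\theta$ be the largest not exceeding $\min\{w_*,r_\theta^{1/\beta}\}$. Fix $l$ and drop it from the notation.

On each dyadic cube $Q$ of side $w_*$, write $\nu_\bb=\sum_{\deg\varphi<\gamma}\bb_\varphi\varphi_Q$ with $\bb_\varphi\in\R^p$. Minimize
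\begin{equation}\label{eq:lasso}
\frac1{n|Q|}\sum_{i:X_i\in Q}\big(R_i-\ip{\vartheta(X_i)}{T_i}-\ip{\nu_\bb(X_i)}{W_i}\big)^2+C_\lambda\sqrt{\frac{\Lambda}{n|Q|}}\,\|\bb\|_1
\end{equation}
over $\bb$ and over functions $\vartheta$ that are polynomials of degree less than $\beta$ on each dyadic subcube of side $w_\theta$. Here $C_\lambda$ is a large constant, and $\vartheta$ is omitted if $T\equiv0$. Let $J$ be the number of monomials of degree less than $\gamma$. Keep the $J^2k$ entries of the minimizing $\bb$ that are largest in absolute value, and let $\hat\nu$ be the resulting polynomial on $Q$.

\begin{theorem}\label{thm:lasso}
Assume \eqref{eq:reg}, $\theta_0\in\cH(\beta)$, and items~\ref{a:sparse} and~\ref{a:design} of Assumption~\ref{ass}. Then w.h.p.\ $\sup_x\|\hat\nu(x)-\nu(x)\|\lesssim\chi$.
\end{theorem}

\section{Heterogeneous Treatment Effects}\label{sec:hte}

Consider the model of \cite{OSW} with a real-valued treatment:
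\[
Y=\mu_0(X,W)\,T+f_0(X,W)+\eps,\qquad T=\ip{g_0(X)}{W}+\eta,
\]
where $\E[\eps\mid X,W,T]=0$ and $\E[\eta\mid X,W]=0$. The target is $\theta_0(x)=\E[\mu_0(X,W)\mid X=x]$. As in that paper, $|\mu_0|\le1$, and $\eta$ is independent of $\mu_0(X,W)$ given $X$.

Throughout this section, $\Theta=[-2,2]$, $\theta_0\in\cH(\beta)$, $\rho\le n^{-1/L}$, and the density of $X$ lies in $[1/L,L]$. Given $X$, the variables $W,f_0,\eps,\eta$ have sub-Gaussian norm at most $L$, and $\E[WW^\top\mid X]\succeq I/L$. The function $\sigma^2(x)=\E[\eta^2\mid X=x]$ is at least $1/L$ and satisfies $|\sigma^2(x)-\sigma^2(x_0)|\le L\|x-x_0\|^{1/L}$.

\paragraph{No outcome model.}
The guarantee of \cite{OSW} requires $\mu_0$ and $f_0$ to be sparse and linear in $W$. Neither requirement is needed.

\begin{corollary}\label{cor:one}
Let $\beta=1$, and let $g_0\in\cH(1)$ be $k$-sparse at each point, with $k\Lambda\lesssim n^{2/(d+4)}$. Then SORF with the score $(Y-\theta T)(T-h)$ has $L^q$ error $O(n^{-1/(d+2)})$.
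\end{corollary}

\paragraph{Two sparse nuisances.}
Now let $\mu_0=\theta_0(X)$ and $f_0=\ip{b_0(X)}{W}$, with $b_0(x)$ and $g_0(x)$ both $k$-sparse. A specified one of $b_0,g_0$ lies in $\cH(\gamma_1)$ and the other in $\cH(\gamma_2)$, where $\gamma_1\ge\gamma_2>0$. Put $r_i=\rho^{\gamma_i/(2\gamma_i+d)}$. We estimate the rougher coefficient on a sixth fold, fix it in the score $(Y-\theta T-\ip bW)(T-\ip gW)$, and run SORF with the smoother one as the nuisance.

\begin{theorem}[Minimax Rate for Treatment Effects]\label{thm:hte}
This estimator has $L^q$ error at most a constant times
\[
\cR_{\rm HTE}=n^{-\frac\beta{2\beta+d}}+\min\Big\{r_1r_2,\ (\rho r_1^2)^{\frac\beta{2\beta+d}}\Big\}+r_1^2\Big(\frac{r_2}{r_1}\Big)^{(1-2\gamma_1/d)_+},
\]
with an extra factor $\log n$ if $\gamma_1=d/2$ and $\beta\ge d$. Conversely, let $L$ be sufficiently large, $k\ge2^d$ and $p\ge n^2$. Then every estimator errs by at least $c\,\cR_{\rm HTE}$, with probability at least $1/4$, under some distribution in the model.
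\end{theorem}

When $\gamma_1=\gamma_2$, the product rate $r_1r_2$ is therefore optimal. In general it is not. For $d=1$, $\beta=2$, $\gamma_1=1$ and $\gamma_2=1/4$, the product bound is $n^{-2/5}+\rho^{1/2}$, while the minimax rate is $n^{-2/5}+\rho^{2/3}$. The sparsity compatible with the oracle rate rises from $k\Lambda\asymp n^{1/5}$ to $k\Lambda\asymp n^{2/5}$.

\appendix

\section{Concentration and Approximation Tools}

We use five standard facts. Write $\PP_QG=(n|Q|)^{-1}\sum_{i:X_i\in Q}G(Z_i)$.

\paragraph{(F1) Bernstein's inequality on a cube.}
If $G$ has sub-exponential norm $O(1)$ given $X$, then $\E|G\mathbf 1_Q(X)|^j\le j!\,C^j|Q|$. So, with probability at least $1-2e^{-y}$,
\[
|\PP_QG-\E\PP_QG|\lesssim\sqrt{y/(n|Q|)}+y/(n|Q|).
\]

\paragraph{(F2) Polynomial norms.}
For a vector-valued polynomial $\pi=\sum_\varphi\pi_\varphi\varphi_Q$ of bounded degree,
\[
\Big(\sum_\varphi\|\pi_\varphi\|^2\Big)^{1/2}\asymp\sup_Q\|\pi\|\asymp\frac1{|Q|}\int_Q\|\pi\|,
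\]
with constants free of the dimension of $\pi$. Indeed, working coordinate by coordinate gives $|Q|^{-1}\int_Q\|\pi\|^2\asymp\sum_\varphi\|\pi_\varphi\|^2\gtrsim\sup_Q\|\pi\|^2$, and $\int_Q\|\pi\|^2\le\sup_Q\|\pi\|\int_Q\|\pi\|$.

\paragraph{(F3) Sparse interpolation.}
Let $\nu\in\cH(\gamma)$ be $k$-sparse at each point. On each dyadic cube of side $w$, let $\Pi_w\nu$ be its interpolant of degree less than $\gamma$ at a rescaled copy of $J$ fixed unisolvent nodes. On each cube it has at most $Jk$ nonzero coordinates. Interpolation reproduces the Taylor polynomial and is bounded in the supremum norm, so $\sup\|\Pi_w\nu-\nu\|\lesssim w^\gamma$.

\paragraph{(F4) Lipschitz classes.}
Let $\{f_A\}$ be indexed by a bounded set of fixed dimension, with $|f_A|\le G$ and $|f_A-f_{A'}|\le G\|A-A'\|$. Then $\Delta=\sup_A|n^{-1}\sum_if_A(Z_i)-\E f_A|$ satisfies
\[
\E\Delta\lesssim\|G\|_{L^2}/\sqrt n,\qquad \|\Delta\|_{\psi_1}\lesssim\E\Delta+\|G\|_{\psi_1}(\log n)/n ,
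\]
where $\|\cdot\|_{\psi_1}$ is the sub-exponential norm \cite[Theorems 2.7.11, 2.14.2, 2.14.5]{VW}.

\paragraph{(F5) Symmetrization and contraction.}
For any class of functions, independent random signs $\varsigma_i$, and $j\ge1$ \cite[Lemma 6.3, Theorem 4.12]{LT},
\[
\Big\|\sup_f\Big|\sum_i\big(|f(Z_i)|-\E|f|\big)\Big|\Big\|_{L^j}\le4\,\Big\|\sup_f\Big|\sum_i\varsigma_if(Z_i)\Big|\Big\|_{L^j}.
\]

\section{Proof of Theorem \ref{thm:orth}: Multiscale Orthogonality}

Let $\Sigma(x)=\E[WW^\top\mid X=x]$ and $\bar D(x)=\E[DW\mid X=x]$. Then $I/L\preceq\Sigma\preceq CI$ and $\zeta=\bar D-\Sigma a$. Since $\|a(x)\|\le t$, the first claim follows.

Let $I_i(u)=S_i(u)-S_{i-1}(u)$, and let $\E_i$ denote expectation given $Z_1,\dots,Z_{i-1}$. These observations determine the function $a_i$, so
\[
\mu_i(u):=\E_iI_i(u)=\E_X\ip{u(X)}{\bar D(X)-\Sigma(X)a_i(X)},\qquad \sum_{i=1}^n\mu_i(u)=n\,\E_X\ip{u(X)}{\zeta(X)} .
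\]
The choice of $a_i$ makes the weighted drift nonpositive:
\begin{equation}\label{eq:drift}
\sum_{u\in\cT}e^{S_{i-1}(u)}\mu_i(u)=\E_X\Big[\ip{\bar u_i}{\bar D}-t\,\frac{\bar u_i^\top\Sigma\bar u_i}{\|\bar u_i\|}\Big]\le\E_X\Big[\|\bar u_i\|\Big(\|\bar D\|-\frac tL\Big)\Big]\le0 .
\end{equation}

Take a test supported on $Q$, and put $\lambda_Q=c_0\sqrt{\Lambda/(n|Q|)}\le c_0$. Then $|I_i(u)|\le\lambda_Q\mathbf 1_Q(X_i)G_i$, where $G_i$ is a product of two variables with sub-Gaussian norm $O(1)$ given $X_i$ and the past. Use $e^y\le1+y+y^2e^{|y|}$. For $c_0$ small enough,
\begin{equation}\label{eq:mgf}
\E_ie^{\pm I_i(u)}\le1\pm\mu_i(u)+C\lambda_Q^2|Q|\le1\pm\mu_i(u)+C\Lambda/n .
\end{equation}
The plus sign and \eqref{eq:drift} give $\E_i\sum_ue^{S_i(u)}\le(1+C\Lambda/n)\sum_ue^{S_{i-1}(u)}$. The minus sign gives $\E_ie^{\mu_i(u)-I_i(u)}\le e^{C\Lambda/n}$. Iterating,
\[
\E\sum_ue^{S_n(u)}\le|\cT|e^{C\Lambda},\qquad \E\sum_ue^{\sum_i\mu_i(u)-S_n(u)}\le|\cT|e^{C\Lambda}.
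\]
Since $|\cT|\lesssim e^\Lambda$ and $\Lambda\ge\log n$, Markov's inequality shows that w.h.p.\ every exponent in both sums is $O(\Lambda)$. Adding the two exponents gives $n\,\E_X\ip u\zeta\le C\Lambda$ for every $u\in\cT$. The family contains both signs, so
\[
\|\E[\varphi_Q\zeta]\|_\infty\lesssim\Lambda/(n\lambda_Q)\asymp\sqrt{\Lambda|Q|/n}.
\]
For cubes with $|Q|<\Lambda/n$, the same bound follows from $\|\E[\varphi_Q\zeta]\|\lesssim|Q|$. \qed

\section{Estimation Error and Asymptotic Normality}

\paragraph{Proof outline.}
Lemma~\ref{lem:fit} reduces the error of a local fit to the bias of its score. For the corrected score, this bias is essentially the inner product of the leftover defect $\zeta$ with the Lasso error. Lemma~\ref{lem:multi} splits the Lasso error into sparse pieces, one per resolution, and applies Theorem~\ref{thm:orth} to each.

We condition on the forest throughout. Let $\theta_*=\theta_0(x_0)$, $M=\partial_\theta m(x_0;\theta_*)$ and $\Gamma=\E[Kvv^\top]$. By item~\ref{a:id}, $\|M^{-1}\|\lesssim1$. By \eqref{eq:K}, $cI\preceq\Gamma\preceq CI$: after rescaling, the bin of $x_0$ is a cube of side $1/\kappa$ in $[-1,1]^d$, and the Gram matrices of monomials on such cubes are uniformly nonsingular by compactness.

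Let $A_0v$ be the Taylor polynomial of $\theta_0$ at $x_0$. The first column of $A_0$ is $\theta_*$ and the others are $O(H)$, so $A_0\in\cA$. Also $\sup_U\|A_0v-\theta_0\|\lesssim H^\beta$. For a fixed score $\xi$, write $\bar\xi(x;\theta)=\E[\xi(Z;\theta)\mid X=x]$ and $\Psi=\E\Psi_n$.

\begin{lemma}[Local Fit]\label{lem:fit}
Assume item~\ref{a:id} of Assumption~\ref{ass}. Suppose that for all $x\in U$:
\begin{enumerate}\itemsep0pt
\item[(a)] on $\Theta^+$, $\xi(Z;\cdot)$ is bounded by $G(Z)$ and is $G(Z)$-Lipschitz, where $G$ has sub-exponential norm $O(1)$ given $X=x$;
\item[(b)] on $\Theta^+$, the second derivatives of $\bar\xi(x;\cdot)$ and $m(x_0;\cdot)$ are $O(1)$;
\item[(c)] on $\Theta$, $\|\bar\xi(x;\cdot)-m(x_0;\cdot)\|\le\epsilon$, where $\epsilon$ is below a sufficiently small constant.
\end{enumerate}
Then for $A\in\cA$,
\begin{equation}\label{eq:lin}
\|\Psi(A)-\Psi(A_0)-M(A-A_0)\Gamma\|\lesssim\|A-A_0\|\big(\sqrt\epsilon+H+\|A-A_0\|\big).
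\end{equation}
Moreover $\|\hat A-A_0\|\lesssim\|\Psi(A_0)\|+\Delta$, where $\Delta=\sup_{\cA}\|\Psi_n-\Psi\|$ satisfies $\|\Delta\|_{\psi_1}\lesssim N^{-1/2}$.
\end{lemma}

\begin{proof}
Take difference quotients with step $\sqrt\epsilon$ at $\theta_*$. By (b) and (c), $\|\partial_\theta\bar\xi(x;\theta_*)-M\|\lesssim\sqrt\epsilon$. Hence $\|\partial_\theta\bar\xi(x;\theta)-M\|\lesssim\sqrt\epsilon+\|\theta-\theta_*\|$. Integrating from $A_0v(x)$ to $Av(x)$ gives \eqref{eq:lin}.

We claim that $\|\Psi(A)-\Psi(A_0)\|\gtrsim\|A-A_0\|$ on all of $\cA$. By \eqref{eq:lin}, this holds when $\|A-A_0\|\le c_1$, for a small constant $c_1$. If $\|A-A_0\|>c_1$, then $\|A\be_1-\theta_*\|\ge c_1/2$. For every matrix $A'\in\cA$, (a) and (c) give
\[
\Psi(A')\be_1=\E[K]\,m(x_0;A'\be_1)+O(\epsilon+1/\log n).
\]
Apply this to $A$ and $A_0$. Item~\ref{a:id} gives $\|\Psi(A)-\Psi(A_0)\|\ge c$, which proves the claim because $\cA$ is bounded.

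Since $\|\Psi_n(\hat A)\|\le\|\Psi_n(A_0)\|$, we have $\|\Psi(\hat A)-\Psi(A_0)\|\le2\|\Psi(A_0)\|+2\Delta$. Finally, apply (F4) with envelope $CKG$. Its $L^2$ norm is $O(H^{-d/2})$ and its $\psi_1$ norm is $O(H^{-d})$. So $\|\Delta\|_{\psi_1}\lesssim N^{-1/2}+(\log n)/N\lesssim N^{-1/2}$.
\end{proof}

\begin{remark}
The lemma also covers black-box nuisances under Assumption 4.1 of \cite{OSW}, together with item~\ref{a:id} above. Take $\beta=1$, so that $\cA=\Theta$ and only $\theta\in\Theta$ is used, and take the plug-in score. If $\mathcal E$ is the conditional root mean squared error of $\hat h$ at $x_0$, then $\epsilon\lesssim H+\mathcal E$ and $\|\Psi(A_0)\|\lesssim H+\mathcal E^2$. The error is thus $O(H+\Delta+\mathcal E^2)$, which is trivial when $\mathcal E$ is not small. This removes $\alpha$ from their $L^q$ bound, as nearest-neighbor weights are already known to do \cite{KLS}.
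\end{remark}

\begin{lemma}[Multiscale Bias]\label{lem:multi}
Let $\zeta$ satisfy the conclusions of Theorem~\ref{thm:orth} with $t\ge r$, and let $\hat\nu$ satisfy that of Theorem~\ref{thm:lasso}. Put $\mathcal I(f)=\E[K(X)\ip{\zeta(X)}{f(X)}v(X)]$. Then
\[
\|\mathcal I(\hat\nu-\nu)\|\lesssim\chi\min\{t,\sqrt{\rho/H^d}\}+\chi r+r^2\Phi(t/r).
\]
\end{lemma}

\begin{proof}
For every $f$,
\begin{equation}\label{eq:crude}
\|\mathcal I(f)\|\lesssim t\sup\|f\| .
\end{equation}
Now let $w\le H/\kappa$. Suppose that on each dyadic cube $Q$ of side $w$, $f$ is a polynomial of degree less than $\gamma$ with $O(k)$ nonzero coordinates. For $Q\subseteq U$, the product of $f$ with an entry of $v$ has degree at most $\beta+\gamma$. By (F2), its coefficients have $\ell_1$ norm $O(\sqrt k\sup\|f\|)$. The kernel takes a constant value $K_Q$ on $Q$, and $\sum_QK_Q|Q|=1$. So Theorem~\ref{thm:orth} gives
\begin{equation}\label{eq:fine}
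\|\mathcal I(f)\|\lesssim\sum_QK_Q\sqrt{k\Lambda|Q|/n}\,\sup\|f\|=\sqrt{\rho/w^d}\,\sup\|f\| .
\end{equation}

Let $w_0=\min\{H/\kappa,w_*\}$, so that $\sqrt{\rho/w_0^d}\lesssim\sqrt{\rho/H^d}+r$. Let $w_1$ be the largest power of two not exceeding $(\rho/t^2)^{1/d}$. If $w_0\le w_1$, then $t\le\sqrt{\rho/w_0^d}$, and \eqref{eq:crude} proves the lemma.

Otherwise $\sqrt{\rho/w_0^d}\le t$. Summing over powers of two, write
\[
\hat\nu-\nu=(\hat\nu-\Pi_{w_0}\nu)+\sum_{w_1\le w<w_0}(\Pi_{2w}\nu-\Pi_w\nu)+(\Pi_{w_1}\nu-\nu).
\]
By (F3), we may apply \eqref{eq:fine} to every piece but the last, and we apply \eqref{eq:crude} to the last. This gives
\[
\|\mathcal I(\hat\nu-\nu)\|\lesssim\chi\sqrt{\rho/w_0^d}+\sum_{w_1\le w\le w_*}w^\gamma\sqrt{\rho/w^d}+t\,w_1^\gamma .
\]
The first term is $O(\chi\min\{t,\sqrt{\rho/H^d}\}+\chi r)$. The summands have order $r^2(w/w_*)^{\gamma-d/2}$, and $(w_*/w_1)^{d/2}\asymp t/r$, so the sum is $O(r^2\Phi(t/r))$. The last term has the order of the summand with $w=w_1$.
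\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}: $L^q$ Error}

Condition on the second fold, and suppose that the event of Theorem~\ref{thm:lasso} holds for every $l$. Given $X$, the difference $\hat h-h_0$ then has sub-Gaussian norm $O(\chi)$. On the segment from $h_0$ to $\hat h$, all derivatives in item~\ref{a:score} are bounded by $L(F+\|h_0\|+\|\hat h\|)^2$, which is conditionally sub-exponential. The Taylor remainders below are bounded by these two facts and H\"older's inequality. Put $\chi'=\chi+\delta\log n$.

\paragraph{The pilot.}
The plug-in score satisfies the hypotheses of Lemma~\ref{lem:fit} with $\epsilon\lesssim\chi+(H+1/n)^{1/L}$. Its conditional mean at $\theta_0(x)$ is $O(\chi)$, so $\|\Psi(A_0)\|\lesssim H^\beta+\chi$. Hence, w.h.p., $\sup_U\|\tilde\theta-\theta_0\|\lesssim\chi'$.

Condition on the third fold and on this event. On $U$, $D_{jl}$ is within $O(\chi')$ of $\partial_{h_l}\psi_j(Z;\theta_0(X),h_0)$ in conditional $L^2$ norm. Therefore $\|\E[D_{jl}W\mid X]\|\le L\tau+C\chi'\le t/L$ for $C_t$ large. By item~\ref{a:score}, $D_{jl}$ is conditionally sub-Gaussian. So Theorem~\ref{thm:orth} applies. Condition on the fourth fold and on the events of that theorem, and call the leftover defects $\zeta_{jl}$.

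\paragraph{The corrected score.}
Let $\xi$ be the score \eqref{eq:corrected}. It satisfies (a) and (b) of Lemma~\ref{lem:fit}. By \eqref{eq:reg},
\[
R_l-\ip\theta{T_l}-\hat h_l=\eps_l+\ip{\theta_0(X)-\theta}{T_l}-\ip{\hat\nu_l(X)-\nu_l(X)}{W},
\]
and $\E[\eps_lW\mid X]=0$. So the correction has conditional mean $O(\chi)$ if every $T_l\equiv0$, and $O(t)$ otherwise. In the latter case $t\to0$ by item~\ref{a:defect}. Thus (c) holds with $\epsilon\to0$.

Expanding $\psi$ in $h$ and using $m(x;\theta_0(x))=0$, we get
\[
\bar\xi_j(x;\theta_0(x))=\sum_l\ip{\zeta_{jl}(x)}{\hat\nu_l(x)-\nu_l(x)}+O(\chi\chi'),\qquad x\in U .
\]
Lemma~\ref{lem:multi} now gives
\[
\|\Psi(A_0)\|\lesssim H^\beta+\chi\chi'+\chi\min\{t,\sqrt{\rho/H^d}\}+r^2\Phi(t/r).
\]
The function $\Phi$ is nondecreasing and $1$-Lipschitz, and $\Phi(Cy)\le C\Phi(y)$ for $C\ge1$. As $t=C_t(\tau+\chi')$, the last two terms are $O(\cB(H)+(\chi-r)\tau+\chi\chi')$.

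We always have $\delta\ge n^{-\beta/(2\beta+d)}$, so $r_\theta\le\delta\log n$. Also $\chi$ is polynomially small, and so is $\tau$ when $\chi\ne r$. Hence $(\chi-r)\tau=o(\delta)$ and $\chi\chi'\le2r^2+o(\delta)$. We conclude that
\begin{equation}\label{eq:bias}
\|\Psi(A_0)\|\lesssim H^\beta+\cB(H)+o(N^{-1/2}).
\end{equation}
Lemma~\ref{lem:fit} gives the $L^q$ bound on the conditioning events. Their complement has probability $O(n^{-q})$ and contributes $O(1/n)$, since $\Theta$ is bounded.

\paragraph{The choice of $H$.}
Let $H^\beta\asymp\cR(\tau)$. Then $H$ is polynomially small and $H\gtrsim n^{-1/(2\beta+d)}$, so $H$ is admissible and $\delta\lesssim\cR(\tau)$. Put $H_*=(\rho r^2)^{1/(2\beta+d)}$, which solves $H_*^\beta=r\sqrt{\rho/H_*^d}$. If $r\tau\le H_*^\beta$, the first term of $\cB(H)$ is at most $r\tau\le\cR(\tau)$. Otherwise $H\gtrsim H_*$, and that term is $O(H_*^\beta)=O(\cR(\tau))$.

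The second term of $\cB(H)$ equals the last term of \eqref{eq:rate} unless $\gamma=d/2$. In that case it is larger by $r^2\log(1+\tau/r)\lesssim\min\{r\tau,r^2\log n\}$, and $H_*^\beta=r^{6\beta/(2\beta+d)}$. For $\beta<d$ this exponent is below $2$, so the excess is $O(\min\{r\tau,H_*^\beta\})$. For $\beta\ge d$ the excess is $O(\cR(\tau)\log n)$. \qed

\subsection{Proof of Theorem \ref{thm:normal}: Asymptotic Normality}

Condition on the first four folds and on the events of the previous proof. All bounds below are uniform on those events. By \eqref{eq:bias}, $\Psi(A_0)=o(N^{-1/2})$. So $\hat A-A_0$ and $\Psi_n(A_0)$ are $O_p(N^{-1/2})$.

Fix $y>0$. On the set $\|A-A_0\|\le yN^{-1/2}$, (F4) applied to the differences from $A_0$ bounds the increments of $\Psi_n-\Psi$ by $O_p(1/N)$. Together with \eqref{eq:lin}, this gives, uniformly on that set,
\[
\Psi_n(A)=\Psi_n(A_0)+M(A-A_0)\Gamma+o_p(N^{-1/2}).
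\]
The matrix $A^\dagger=A_0-M^{-1}\Psi_n(A_0)\Gamma^{-1}$ lies in $\cA$ with probability tending to one, and $\Psi_n(A^\dagger)=o_p(N^{-1/2})$. By minimality the same holds for $\Psi_n(\hat A)$, so $\hat A=A^\dagger+o_p(N^{-1/2})$. Thus
\[
\ip b{\hat\theta-\theta_*}=-\frac1n\sum_i\Upsilon_i+o_p(N^{-1/2}),\qquad \Upsilon_i=K_i\,(v_i^\top\Gamma^{-1}\be_1)\,b^\top M^{-1}\xi(Z_i;A_0v_i).
\]

The $\Upsilon_i$ are i.i.d., with mean $o(N^{-1/2})$ and $\E|\Upsilon_i|^j\lesssim H^{-(j-1)d}$ for $j=2,3,4$. In conditional $L^2$ norm, $\xi(Z;A_0v(X))$ is within $O(\chi+H^\beta)$ of $\psi_0+\omega\eps$, where $\omega_{jl}=\ip{a_{jl}(X)}W$. The variance condition and \eqref{eq:K} therefore give
\[
\Var\Upsilon_i\ge\E\Var(\Upsilon_i\mid X_i)\gtrsim\E\big[K^2(v^\top\Gamma^{-1}\be_1)^2\big]\gtrsim H^{-d}.
\]
The Lyapunov ratio is $O(N^{-1/2})$. So the central limit theorem holds with variance $\sigma_n^2=\Var(\Upsilon_i)/n\asymp1/N$.

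It remains to show $\hat\sigma/\sigma_n\to_p1$. Chebyshev's inequality gives $\hat\Gamma-\Gamma\to_p0$ and $n^{-2}\sum_i\Upsilon_i^2/\sigma_n^2\to_p1$. It also gives $\hat M-M\to_p0$, because $\partial_\theta\bar\xi(x;\theta_*)=M+o(1)$ on $U$ and $\partial_\theta\xi$ is Lipschitz in $\theta$ with a conditionally sub-exponential constant. Replacing $(\Gamma,M,A_0)$ by $(\hat\Gamma,\hat M,\hat A)$ then changes each $\Upsilon_i$ by at most $o_p(1)K_iG(Z_i)$, with a common factor $o_p(1)$. Since $n^{-2}\sum_iK_i^2G(Z_i)^2=O_p(1/N)$, the claim follows. \qed

\section{Omitted Proofs from Section \ref{sec:lasso}}

\begin{proof}[Proof of Theorem~\ref{thm:lasso}]
There are $O(n)$ cubes, so it suffices to treat one cube $Q$ with failure probability $O(n^{-q-1})$. If $T\equiv0$, delete every term involving $\vartheta$ below. Put $\lambda_0=\sqrt{\Lambda/(nw_*^d)}$ and $\lambda_1=\sqrt{\log n/(nw_\theta^d)}$. Then $\sqrt k\lambda_0\asymp r$ and $\lambda_1\lesssim r+r_\theta$. For $u=(\vartheta,\nu_\bb)$ in the linear space searched by \eqref{eq:lasso}, define
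\[
\|\vartheta\|_Q=\frac1{|Q|}\int_Q\|\vartheta\|,\qquad \Omega(u)=\lambda_1\|\vartheta\|_Q+\lambda_0\|\bb\|_1,\qquad \|u\|_*=\|\vartheta\|_Q+\|\bb\|_2 .
\]
Let $u^*$ consist of the piecewise Taylor polynomial of $\theta_0$ and of $\Pi_{w_*}\nu$. Its coefficient array $\bb^*$ has a support $S$ of size at most $J^2k$. With $u_0=(\theta_0,\nu)$, we have $\sup_Q\|u^*-u_0\|\lesssim\chi$. We claim that, with the required probability, for all $u$,
\begin{equation}\label{eq:three}
\PP_Q\ip V{u^*-u_0}^2\lesssim\chi^2,\qquad |\PP_Q\,\eps\ip Vu|\lesssim\Omega(u),\qquad \PP_Q|\ip Vu|\ge c\|u\|_*-C\Omega(u).
\end{equation}

The first bound is (F1). For the second, apply (F1) to each $\eps W_j\varphi_Q$, and to each $\eps T_j\varphi_{Q'}$ on the $O(n)$ subcubes $Q'$. A union bound and (F2) give, for $y\ge0$,
\[
\Pr\Big[\sup_{\Omega(u)\le1}|\PP_Q\,\eps\ip Vu|>C(1+y)\Big]\le n^{-y}.
\]
The same tail bound holds with random signs in place of $\eps$, so that supremum has $L^{\log n}$ norm $O(1)$. By (F5) and Markov's inequality, with the required probability $\PP_Q|\ip Vu|$ is within $C\Omega(u)$ of its mean for all $u$. Given $X$, the variable $\ip V{u(X)}$ has second moment at least $\|u(X)\|^2/L$ and fourth moment $O(\|u(X)\|^4)$. By H\"older's inequality its absolute mean is at least $c\|u(X)\|$. Now (F2) gives the third bound.

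Let $u=(\vartheta,\nu_\bb)$ be the minimizer minus $u^*$, and let $E^2=\PP_Q\ip Vu^2$. Comparing the objective at the minimizer and at $u^*$, and using \eqref{eq:three},
\[
E^2\le C\chi E+C\Omega(u)+C_\lambda\lambda_0\big(2\|\bb_S\|_1-\|\bb\|_1\big).
\]
Take $C_\lambda\ge C+1$. Since $\lambda_0\|\bb_S\|_1\lesssim r\|\bb\|_2$ and $\lambda_1\|\vartheta\|_Q\lesssim\chi\|\vartheta\|_Q$, this yields $E^2+\Omega(u)\lesssim\chi(\chi+\|u\|_*)$. The third bound in \eqref{eq:three} then gives
\[
\|u\|_*\lesssim E+\Omega(u)\lesssim\sqrt{\chi(\chi+\|u\|_*)}+\chi(\chi+\|u\|_*).
\]
As $\chi\to0$, it follows that $\|u\|_*\lesssim\chi$. Thresholding returns a nearest $J^2k$-sparse array, and $\bb^*$ is $J^2k$-sparse, so it at most doubles the $\ell_2$ error. Finally, (F2) turns this into a supremum bound on $Q$.
\end{proof}

\section{Minimax Lower Bounds}\label{app:lower}

Let $X$ be uniform. For a field of unit vectors $z(x)\in\R^p$ and a function $c(x)\in\R^2$, define $P_{z,c}$ as follows. Given $X=x$, the vectors $W$ and $(R,Y)$ are jointly Gaussian and each is standard normal, with cross-covariance $z(x)c(x)^\top$. Let $P_0$ be the law with $c=0$. The total sample size is $n'\le6n$. Throughout, $\epsilon>0$ is a small constant.

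\paragraph{Random sparse fields.}
Let $k'=\lfloor k/2^d\rfloor$. To each class in $(\mathbb Z/2\mathbb Z)^d$ assign $k'$ blocks of $\lfloor p/k\rfloor$ coordinates, all blocks being disjoint. For each $j\in\mathbb Z^d$, independently draw one coordinate uniformly from each block of the class of $j$. Let $z_j$ equal $1/\sqrt{k'}$ on these coordinates and zero elsewhere.

Fix a smooth $\phi\ge0$ with compact support in $(-1,1)^d$ and $\sum_j\phi(\cdot-j)^2=1$. In particular $\phi(0)=1$. The \emph{tiled field} of width $w\in[\rho^{1/d},1]$ is $z=\sum_j\phi_jz_j$, where $\phi_j(x)=\phi(x/w-j)$. The tiles that are active at a point belong to different classes. So $z(x)$ is a $k$-sparse unit vector, and its derivatives of order $i$ have norm $O(w^{-i})$. The \emph{constant field} is $z\equiv z_0$, which we view as a single tile with $\phi_0\equiv1$.

\begin{lemma}\label{lem:mix}
Let $k\ge2^d$, $p\ge n^2$ and $\rho\le n^{-1/L}$. Let $c$ be deterministic, with $\|c\|\le1/2$ and $\int\|c\|^2\phi_j^2\le C\epsilon^2\rho$ for every tile. For $\epsilon$ small enough, the total variation distance between $\E_zP_{z,c}^{\otimes n'}$ and $P_0^{\otimes n'}$ tends to zero.
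\end{lemma}

\begin{proof}
Under a standard Gaussian law, the likelihood ratios of $\mathcal N(0,I+E)$ and $\mathcal N(0,I+E')$ have inner product $\det(I-EE')^{-1/2}$ when $E,E'$ have operator norm at most $1/2$. For cross-covariances $zc^\top$ and $z'c^\top$, this equals $(1-\|c\|^2\ip z{z'})^{-1}$. For two independent fields, $\ip{z(x)}{z'(x)}=\sum_j\phi_j(x)^2\ip{z_j}{z_j'}\in[0,1]$. Hence the chi-square divergence $\mathsf D$ satisfies
\[
1+\mathsf D\le\E\exp\Big(2n'\!\int\|c\|^2\ip z{z'}\Big)\le\E\exp\Big(C\epsilon^2k\Lambda\sum_j\ip{z_j}{z_j'}\Big)\le\E e^{C\epsilon^2\Lambda\,\Xi},
\]
where $\Xi$ counts the draws on which $z$ and $z'$ agree, over the tiles that meet $[0,1]^d$. This is a binomial variable with $O(k/\rho)=O(n)$ trials and success probability at most $2k/p$. So
\[
\log(1+\mathsf D)\lesssim(nk/p)\,(np)^{C\epsilon^2}.
\]
Now $nk\le n^{2-1/L}\le p^{1-1/(2L)}$ and $np\le p^{3/2}$. The right side tends to zero for small $\epsilon$.
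\end{proof}

\paragraph{Three configurations.}
In this appendix the widths are not rounded. Put $w_*=\rho^{1/(2\gamma+d)}$ and $H_*=(\rho r^2)^{1/(2\beta+d)}$, so that $r=w_*^\gamma=\sqrt{\rho/w_*^d}$. When $\tau\ge r$, put $w_1=(\rho/\tau^2)^{1/d}\le w_*$. Each configuration specifies a field and two amplitudes $s_1,s_2\ge0$.
\begin{enumerate}\itemsep2pt
\item[(A)] The tiled field of width $w_*$, with $s_1=\epsilon r$ and $s_2=\epsilon\min\{r,\tau\}$.
\item[(B)] If $\tau\ge r$: the tiled field of width $w_1$, with $s_1=\epsilon w_1^\gamma$ and $s_2=\epsilon\tau$.
\item[(C)] If $\tau\ge r$ and $H_*\le w_*$: the constant field, with $w=\max\{H_*,w_1\}$ and
\[
s_1(x)=\epsilon r\,\phi\Big(\frac{x-x_0}{w_*}\Big),\qquad s_2(x)=\epsilon\sqrt{\frac\rho{w^d}}\;\phi\Big(\frac{x-x_0}w\Big).
\]
\end{enumerate}
In each case $\int(s_1^2+s_2^2)\phi_j^2\lesssim\epsilon^2\rho$ for every tile, and $s_2\le\epsilon\tau$.

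To check smoothness, note that a function whose derivatives of each order $i$ are $O(\epsilon w^{\gamma-i})$, for some $w\le1$, lies in $\cH(\gamma)$ with constant $O(\epsilon)$. This shows $s_1z\in\cH(\gamma)$ in all three cases. The functions $s_1^2$ and $s_1s_2$ are constant in (A) and (B). In (C) they lie in $\cH(\beta)$ with constant $O(\epsilon^2)$, because $H_*\le w\le w_*$ implies $r^2\le w_*^\beta$ and $r\sqrt{\rho/w^d}\le w^\beta$. When $\tau\ge r$, the product $s_1s_2$ takes at $x_0$ the values
\begin{equation}\label{eq:sep}
\text{(A)}\ \ \epsilon^2r^2,\qquad\text{(B)}\ \ \epsilon^2r^2(\tau/r)^{1-2\gamma/d},\qquad\text{(C)}\ \ \epsilon^2\min\{r\tau,H_*^\beta\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Le Cam's argument. If the target is $0$ under $P_0$ and equals $\theta'$ throughout a mixture within total variation $1/2$ of $P_0^{\otimes n'}$, then every estimator errs by at least $|\theta'|/2$, with probability at least $1/4$, under one of these laws.

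Take $c=(s_1,s_2)$. Under $P_{z,c}$,
\[
\nu_1=s_1z,\qquad\theta_0=-s_1s_2-s_1^2,\qquad m(x;\theta)=\theta_0(x)-\theta,\qquad\E[\partial_h\psi\,W\mid X]=-s_2z .
\]
So Assumption~\ref{ass} holds with $F=1+|R|+|Y|$, and Lemma~\ref{lem:mix} applies. Configuration (A) gives a lower bound of order $r^2$ for every $\tau$. This covers the last two terms of \eqref{eq:rate} if $\tau<r$. It also covers the middle term if $H_*>w_*$, since then $H_*^\beta=r\sqrt{\rho/H_*^d}<r^2$. In the remaining cases those terms are covered by \eqref{eq:sep}.

For the first term, let $H_0=n^{-1/(2\beta+d)}$ and $\theta_1(x)=\epsilon H_0^\beta\phi((x-x_0)/H_0)$. Modify $P_0$ by giving $R$ and $Y$ conditional correlation $\theta_1(X)$. The target becomes $\theta_1$, while the nuisance and the defect remain zero. Here $1+\mathsf D\le\exp(2n'\int\theta_1^2)\le e^{C\epsilon^2}$, so the total variation distance is at most $1/2$. Taking the largest of the four separations finishes the proof.
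\end{proof}

\section{Omitted Proofs from Heterogeneous Treatment Effects}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
Take $R_1=T$ and $T_1\equiv0$. The conditional mean and independence assumptions give
\[
m(x;\theta)=\E[(Y-\theta T)\eta\mid X=x]=\E[(\mu_0-\theta)\eta^2\mid X=x]=(\theta_0(x)-\theta)\sigma^2(x).
\]
So Assumption~\ref{ass} holds with $\tau=1$, $F=1+|Y|+|T|$ and a larger $L$. Apply Theorem~\ref{thm:upper} and \eqref{eq:lip}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hte}]
\emph{Upper bound.} For a scalar $y$ and a vector $u$,
\[
\E[(yT+\ip uW)^2\mid X]\ge\big(y^2+\|yg_0(X)+u\|^2\big)/L\gtrsim y^2+\|u\|^2 .
\]
So Theorem~\ref{thm:lasso} applies both to the regression of $T$ on $W$ and to that of $Y$ on $(T,W)$. Use it on the sixth fold for the rougher coefficient, and condition on the resulting event.

Suppose $b_0$ is the smoother one. Then $\sup\|\hat g-g_0\|\lesssim r_2$. Take $\psi=(Y-\theta T-h)(T-\ip{\hat g(X)}W)$, with $R_1=Y$ and $T_1=T$. Then
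\[
m(x;\theta)=(\theta_0(x)-\theta)\big(\sigma^2(x)+O(r_2)\big),\qquad \E[\partial_h\psi\,W\mid X]=\E[WW^\top\mid X](\hat g-g_0).
\]
So Assumption~\ref{ass} holds with $\gamma=\gamma_1$, $\tau=r_2$ and a larger $L$.

Suppose $g_0$ is the smoother one. Then $\sup\|\hat b-b_0\|\lesssim r_2+r_\theta$. Take $\psi=(Y-\theta T-\ip{\hat b(X)}W)(T-h)$, with $R_1=T$ and $T_1\equiv0$. Then $m(x;\theta)=(\theta_0(x)-\theta)\sigma^2(x)$, and at the truth $\E[\partial_h\psi\,W\mid X]=\E[WW^\top\mid X](\hat b-b_0)$. So Assumption~\ref{ass} holds with $\gamma=\gamma_1$ and $\tau=r_2+r_\theta$.

Since $r_2\ge r_1$, we have $\cR(r_2)\asymp\cR_{\rm HTE}$. Also $\cR(r_2+r_\theta)\le\cR(r_2)+2r_1r_\theta$, and $r_1r_\theta=o(n^{-\beta/(2\beta+d)})$. Theorem~\ref{thm:upper} gives the upper bound in both cases.

\emph{Lower bound.} Use the configurations of Appendix~\ref{app:lower} with $\gamma=\gamma_1$ and $\tau=r_2$, so that $\tau=w_1^{\gamma_2}$. In each of them, $s_2z$ varies on a scale $w\ge w_1$ and has amplitude at most $\epsilon\tau\le\epsilon w^{\gamma_2}$. Hence $s_2z\in\cH(\gamma_2)$.

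Let the smoother of $b_0,g_0$ be $s_1z$ and the other $s_2z$, and put $\theta_0=-s_1s_2$. Given $X$, let $W$ be standard normal, and let $\eta,\eps$ be independent centered Gaussians, independent of $W$, with variances $1-\|g_0\|^2$ and $1-\|b_0\|^2+\theta_0^2$. This distribution belongs to the model when $L$ is large. Given $X$, the variables $T$ and $Y$ have unit variance and covariance $\theta_0+\ip{b_0}{g_0}=0$. Their covariances with $W$ are $g_0$ and $b_0+\theta_0g_0$.

So, with $R=T$, the law is $P_{z,c}$ for a deterministic $c$ with $\|c\|\le2(s_1+s_2)$, and Lemma~\ref{lem:mix} applies. As in the proof of Theorem~\ref{thm:lower}, the separations \eqref{eq:sep} give the last two terms of $\cR_{\rm HTE}$. The law with conditional correlation $\theta_1$ has $b_0=g_0=0$ and treatment effect $\theta_1$, and it gives the first term.
\end{proof}

\end{document}
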